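# Noise Can Overturn Exponential Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*— In dominance-solvable games, exponential learning reaches equilibrium under Brownian payoff noise of any bounded intensity. We show that this robustness does not extend to all games that can be learnt in the absence of noise. We construct eleven-player games whose only Nash equilibrium is strict and attracts every interior orbit of the noiseless dynamics, but in which constant, positive noise coefficients produce a phase transition: convergence is almost sure on one side of an explicit threshold and fails with positive probability on the other. The threshold involves the relative noise levels of one player's strategies, and in some of these games any uniform noise, however faint, is enough to cause failure. In a nine-player variant, uniform noise makes a strategy take over almost surely, although no Nash equilibrium uses it and noiseless learning eliminates it from every interior state. All our games have payoff ties, and the critical case is left open.**

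## I. Introduction

A player who adds up her payoffs over a long period has a natural defense against randomness: systematic differences grow linearly in time, while fluctuations grow roughly like its square root. Mertikopoulos and Moustakas [1], [2] turned this observation into a theorem about *exponential learning*, where strategies are used in proportion to the exponential of their cumulative scores. They proved that iteratively strictly dominated strategies die out almost surely under any bounded diffusion coefficients, as they do in the deterministic replicator dynamics [3]. Play therefore converges to equilibrium in every dominance-solvable game [1, Cor. 3.1]. This sets learning apart from evolution under aggregate shocks [4]–[6], where the variance of the shocks alters the effective payoffs and can change the outcome.

Later work has reinforced this picture. Strict equilibria are stochastically asymptotically stable at all noise levels [2], and Bravo and Mertikopoulos [7] extended both properties to general regularized learning. More recently, Cauvin, Legacci and Mertikopoulos [8] showed that a face of the strategy space is stochastically asymptotically stable exactly when it is closed under better replies, a criterion in which the noise does not appear. They also showed that nondegenerate noise rules out convergence to mixed states, but those states are not asymptotically stable to begin with. Learning can miss a unique strict equilibrium [9], [10], but in these examples it does so already without noise.

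One might thus suspect that dominance is only a convenience in [1]. Suppose that a game has a single equilibrium, that this equilibrium is strict, and that noiseless learners find it from every interior state. Must noisy learners find it too? And if not, is the answer at least independent of the noise coefficients?

We answer both questions in the negative. In a family of eleven-player games with payoff ties, *a strict equilibrium that attracts all interior orbits can be missed under constant additive noise, and there is an explicit threshold at which this starts to happen*. The threshold concerns the ratios between one player's noise coefficients. It also decides whether one of her weakly dominated strategies dies out almost surely. In a nine-player variant, *arbitrarily faint uniform noise reverses a player's long-run choice with probability one*. To our knowledge, these are the first examples of such behavior for exponential learning with constant, nondegenerate noise.

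Our starting point is footnote 7 of [1], which points out that a player may oscillate between strategies with equal payoffs. This oscillation is slow, but so are the cycles of Jordan's three-player matching pennies [11], whose replicator dynamics were analyzed by Gaunersdorfer and Hofbauer [12]. Both run on a logarithmic time scale, and we couple them so that the noise never averages out. The resulting effect rests on the gap between arithmetic and geometric growth, familiar from Lewontin and Cohen [13]. In a similar spirit, Benaïm and Lobry [14] reversed the outcome of a competition by switching its environment at random. Here the game is fixed, and the switching comes from learning itself. The device of attaching an outside option to a cyclic game also appears in [9].

*Outline:* Section II describes the eight-player game at the core of our examples, and section III collects our tools. In section IV we determine the long-run behavior of this core. The main theorems are stated and proved in section V.

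*Notation and Conventions:* We write $|\cdot|$ for the $\ell^1$ norm, $\Lambda(z)=1/(1+e^{-z})$, and $\varphi=(1+\sqrt5)/2$, so that $\varphi^6\approx17.944$. Initial scores are arbitrary and finite, which means that the initial state is an arbitrary interior one. Constants in $O(\cdot)$ and the meaning of "large $n$" may depend on the sample path.

## II. The System Model: A Clock, a Coin and Their Followers

As in [1], scores and mixed strategies evolve according to

$$dU_{i\alpha}=u_{i\alpha}(X)\,dt+\eta_{i\alpha}\,dW_{i\alpha},\qquad X_{i\alpha}=\frac{e^{U_{i\alpha}}}{\sum_\beta e^{U_{i\beta}}},\tag{1}$$

where $u_{i\alpha}$ is the expected payoff of player $i$'s strategy $\alpha$ and the $W_{i\alpha}$ are independent Wiener processes. We call the dynamics *noiseless* if all the $\eta_{i\alpha}$ vanish, and *noisy* if they are all positive constants.

All our players but one have two strategies, 0 and 1. Strategy 0 pays zero, strategy 1 pays $v_i$, and $x_i$ denotes the probability of strategy 1. Each $v_i$ below is multilinear in the other players' mixed strategies, so it defines the payoffs of a finite game. The *core* has the following eight players.

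**The clock.** Players 1, 2 and 3 play Jordan's game: $v_i=1-2x_{i-1}$, with indices taken cyclically in $\{1,2,3\}$.

**The coin.** This player has three strategies $\mathsf A,\mathsf B,\mathsf C$, all of which pay zero. We call $\mathsf A$ *heads* and the other two *tails*, and we write $h$ for the probability of heads.

**The followers.** Players $\{4,5\}$ and $\{6,7\}$ form two pairs. If $j'$ is the partner of $j$, then

$$v_j=v_1+g_j,\qquad g_j=c\,x_{j'}(1-x_1)(1-x_3).\tag{2}$$

The *gain* $c\in[4,64]$ depends on the coin and on a parameter $m\in[27,65]$:

$$1+c=\begin{cases}60h+5(1-h)&\text{for the pair }\{4,5\},\\ 5h+m(1-h)&\text{for the pair }\{6,7\}.\end{cases}\tag{3}$$

The players added in section V will react to the *signal*

$$S=g_4+g_6+a,\qquad a=x_1x_2x_3+(1-x_1)(1-x_2)(1-x_3).\tag{4}$$

Informally, the mechanism is as follows. Each cycle of the clock lasts about $\varphi^6$ times as long as the previous one. If two followers' scores lead that of player 1 by $L$, they switch to strategy 1 about $L$ time units before her. While they wait for her, they collect a bonus at rate $c$, so their lead is multiplied by $1+c$. The signal fades on average if both leads grow more slowly than the cycles do.

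Without noise, $h$ stays fixed, and at least one of the multipliers in (3) exceeds $\varphi^6$. With noise, the coin is usually almost pure and keeps changing sides, so the *geometric* means of the multipliers are what count. Both of these can be smaller than $\varphi^6$.

The relevant frequency of heads is the probability that $\eta_{\mathsf A}W_{\mathsf A}(1)$ exceeds both $\eta_{\mathsf B}W_{\mathsf B}(1)$ and $\eta_{\mathsf C}W_{\mathsf C}(1)$. By the Gaussian orthant formula, it equals

$$p=\frac14+\frac1{2\pi}\arcsin\frac{\eta_{\mathsf A}^2}{\sqrt{(\eta_{\mathsf A}^2+\eta_{\mathsf B}^2)(\eta_{\mathsf A}^2+\eta_{\mathsf C}^2)}}\in\Big(\frac14,\frac12\Big).\tag{5}$$

Its critical value solves $5^pm^{1-p}=\varphi^6$, that is,

$$p_c=1-\frac{\log(\varphi^6/5)}{\log(m/5)}.\tag{6}$$

As $m$ varies in $[27,65]$, $p_c$ takes every value in $(1/4,1/2)$.

## III. Preliminaries

### A. Two Regimes

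Let $Z_i=U_{i1}-U_{i0}$, so that $X_i=\Lambda(Z_i)$. We will study the core in the form

$$Z_i(t)=\int_0^t v_i(X(s))\,ds+N_i(t),\qquad i=1,\dots,7,\tag{7}$$

where the continuous perturbation $N_i$ includes the initial value.

In the *quiet regime*, each $N_i$ has finite total variation on $[0,\infty)$ and $h(t)$ converges. This covers the noiseless core and its integrable perturbations.

In the *noisy regime*, the core follows the noisy dynamics (1). Thus $N_i=Z_i(0)+\sigma_iW_i$, where $\sigma_i>0$ and the $W_i$ are independent Wiener processes. In this regime, the coin is independent of the clock.

### B. Facts about Gaussian Processes

Besides standard stochastic calculus [15], we use three results. Let $W$ be a standard Wiener process in $\mathbb R^d$, and put $\lambda(t)=\sqrt{2t\log\log t}$.

**(F1)** *Strassen's theorem* [16]. Almost surely, $\sup_{s\le t}|W(s)|=O(\lambda(t))$. If $f:[0,R]\to\mathbb R^d$ is absolutely continuous, $f(0)=0$ and $\int_0^R\|f'\|_2^2\le1$, then almost surely $W(t\,\cdot)/\lambda(t)\to f$ uniformly along some sequence $t\to\infty$.

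**(F2)** *Gebelein's inequality* [17, Ch. 10]. For $s\le t$, square-integrable functions of $W(s)$ and of $W(t)$ have correlation at most $\sqrt{s/t}$ in absolute value.

**(F3)** *Pitt's theorem* [18]. If a Gaussian vector has nonnegative covariances, then any two events $E,E'$ that are increasing in its coordinates satisfy $P(E\cap E')\ge P(E)P(E')$.

## IV. The Dynamics of the Core

### A. The Clock

We first need a perturbed version of the cycling described in [12]. Write $Z=(Z_1,Z_2,Z_3)$ and $N=(N_1,N_2,N_3)$.

*Lemma 1:* The following holds almost surely in the noisy regime, and it holds in the quiet regime unless $Z$ is bounded. We have $a(X(t))\to0$. Moreover, there are $\nu>0$ and times $T_n\ge1$, determined by $Z$, such that $Z_1(T_n)=0$, $T_{n+1}\ge2T_n$, $T_{n+1}/T_n\to\varphi^6$ and, for large $n$,

$$\begin{aligned}Z_1&\le-T_n/5&&\text{on }[T_n/2,\,3T_n/4],\\ Z_3&\le-\nu T_n&&\text{on }[3T_n/4,\,2T_n],\\ \max(Z_1,Z_3)&\ge\nu T_n&&\text{on }[2T_n,\,T_{n+1}/2].\end{aligned}\tag{8}$$

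*Proof:* **Limit paths.** Call $\zeta$ a *limit path* if its three coordinates are 1-Lipschitz and $\zeta_i'=-\operatorname{sgn}\zeta_{i-1}$ wherever $\zeta_{i-1}\ne0$. Suppose that $\ell\to\infty$, that $|Z(t_0)|=O(\ell)$, and that $N$ oscillates by $o(\ell)$ on $[t_0,t_0+R\ell]$. Here $Z$, $N$ and $t_0$ may vary with $\ell$. Since $v_i=-\tanh(Z_{i-1}/2)$, the Arzelà–Ascoli theorem shows that a subsequence of $Z(t_0+\ell\,\cdot)/\ell$ converges uniformly on $[0,R]$ to a limit path.

Let $\Gamma=\{z:\min_i z_i\le0\le\max_i z_i\}$. Outside $\Gamma$, every $|\zeta_i|$ decreases at unit speed, so a limit path cannot leave $\Gamma$.

If $\zeta_{i-1}(t)\ne0$, then $\zeta_i$ is strictly monotone near $t$, and so $\zeta_{i+1}$ is strictly monotone on each side of $t$. Zeros of the coordinates are therefore isolated as long as $\zeta\ne0$. At a point of $\Gamma$ with no zero coordinate, exactly one coordinate has the sign of its predecessor. This coordinate shrinks in absolute value, while the other two grow. Hence $|\zeta|$ grows at unit speed in $\Gamma\setminus\{0\}$.

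**Linear growth.** Let $\Gamma'=\Gamma\cup\{z:\min_i|z_i|\le|z|/100\}$. A limit path that starts in $\Gamma'$ with norm 1 enters $\Gamma$ by time $1/100$. It satisfies $|\zeta|\ge0.97$ throughout, and $|\zeta(1)|\ge1.96$.

Since $\Gamma'$ is a neighborhood of $\Gamma\setminus\{0\}$, compactness yields $K,\rho>0$ with the following property. Suppose that $Z(t)\in\Gamma'$, $\ell=|Z(t)|\ge K$, and $N$ oscillates by at most $\rho\ell$ on $[t,t+\ell]$. Then $|Z|\ge\ell/2$ on this interval, $Z(t+\ell)\in\Gamma'$, and $|Z(t+\ell)|\ge3\ell/2$. If this step can be repeated forever, we obtain

$$\liminf_{t\to\infty}|Z(t)|/t\ge1/6.\tag{9}$$

In the quiet regime, the oscillation condition is automatic once $K$ is large. So either (9) holds, or $|Z|<K$ whenever $Z\in\Gamma$. In the second case $Z$ is bounded, because each $|Z_i|$ has negative drift outside $\Gamma$.

In the noisy regime, Doob's inequality shows that a step fails with conditional probability at most $C/\ell$, for a deterministic $C$. After enlarging $K$, (9) therefore has probability at least $1/2$ from every point of $\Gamma$ with norm at least $K$. From any other point of $\Gamma$, such a point is reached in unit time if $N_1$ increases and $N_2$ decreases by more than $2K+1$. Finally, $\Gamma$ is reached almost surely, because outside it $|Z_1|$ is a Brownian motion plus a negative drift. The shift-invariant event (9) thus has probability bounded away from zero over all initial states. By Lévy's zero–one law, it is almost sure.

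**The shape of the cycle.** Assume (9), and let $\zeta$ be a locally uniform limit of $Z(\ell\,\cdot)/\ell$ along a sequence $\ell\to\infty$. Then $\zeta(0)=0$, $\zeta$ stays in $\Gamma$, and $\zeta(t)\ne0$ for $t>0$.

Two coordinates cannot vanish together at a positive time, since all three would have the same sign just before. When the shrinking coordinate $\zeta_i$ vanishes, it changes sign and $\zeta_{i+1}$ starts to shrink. A coordinate can neither shrink forever nor shrink from the value zero. The switching times therefore form a sequence $(t_k)_{k\in\mathbb Z}$ that accumulates at $0$ and at $\infty$.

The coordinate that vanishes at $t_k$ grows until $t_{k+2}$ and vanishes again at $t_{k+3}$. So the gaps $d_k=t_{k+1}-t_k$ satisfy $d_{k+2}=d_{k+1}+d_k$, which gives $d_k=A\varphi^k+B(-\varphi)^{-k}$. Positivity as $k\to-\infty$ forces $B=0$, and thus $t_k$ is proportional to $\varphi^k$.

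Every such limit is consequently a rescaling of a single path $\zeta^*$, normalized by $\zeta_1^*(1)=0>\zeta_3^*(1)$. This path has the following properties:

- $\zeta_1^*(t)=\max(\varphi^{-3}-t,\,t-1)\le-1/4$ on $[1/2,3/4]$;
- $\zeta_3^*<0$ on $(\varphi^{-1},\varphi^2)$;
- $\zeta_1^*>0$ on $(1,\varphi^3)$ and $\zeta_3^*>0$ on $(\varphi^2,\varphi^5)$;
- at every positive time, it has a positive and a negative coordinate.

The last property gives $a(X(t))\to0$. The closed set $\mathcal T=\{t\ge1:Z_1(t)=0,\ Z_3(t)\le0\}$ is unbounded, and $Z(\ell\,\cdot)/\ell\to\zeta^*$ as $\ell\to\infty$ within $\mathcal T$. Set $T_0=\min\mathcal T$ and $T_{n+1}=\min(\mathcal T\cap[2T_n,\infty))$. The remaining claims follow from the properties of $\zeta^*$. ∎

### B. The Followers

Assume the conclusions of lemma 1, and fix a pair $\{j,j'\}$. Its *lead* is the nondecreasing function $L(t)=\int_0^tg_j\,ds$. We put

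$$L_n=L(T_n/2),\qquad r_n=L_n/T_n\in(0,32].$$

By (2), $Z_j-Z_1=L+N_j-N_1$. Also, the drift of $Z_j-Z_{j'}$ has the opposite sign to $Z_j-Z_{j'}$. Integrating from the last zero of this difference, or from time 0 if there is none, bounds it by $2\sup_{s\le t}|N_j-N_{j'}|$. Hence, for any constant $b$,

$$|Z_{j'}-Z_1-L-b|\le|N_j-N_1-b|+2\sup_{s\le t}|N_j-N_{j'}|.\tag{10}$$

*Lemma 2:* Let $n$ be large, $b\ge0$ and $1\le\varepsilon\le T_n/100$. Put $D=L+b$ and $D_n=L_n+b$. Suppose that $|Z_{j'}-Z_1-D|\le\varepsilon$ and $|N_1|\le\varepsilon$ on $[T_n/2,T_{n+1}/2]$. Then

$$D_{n+1}-D_n\le\int_{T_n/2}^{T_n}c\,ds+O(\varepsilon).\tag{11}$$

If in addition $D_n\le T_n/6$, then

$$D_{n+1}-D_n=\int_{T_n-D_n}^{T_n}c\,ds+O(\varepsilon).\tag{12}$$

The implied constants are absolute.

*Proof:* Write $T=T_n$. By (7) and (8), on $[3T/4,2T]$ we have

$$|Z_1(t)-(t-T)|\le3\varepsilon,\qquad|Z_{j'}(t)-(t-T+D(t))|\le4\varepsilon.$$

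From (2), we also have

$$g_j\le64\,e^{\min\{0,\,Z_{j'},\,-Z_1,\,-Z_3\}},\qquad0\le c-g_j\le64\big(e^{-Z_{j'}}+e^{Z_1}+e^{Z_3}\big).$$

Together with (8), these bounds show that $g_j$ has integral $O(1)$ over $[T+3\varepsilon,T_{n+1}/2]$. This proves (11).

Now let $D_n\le T/6$, and set $t_1=T-D_n-4\varepsilon-7>3T/4$. As long as $D\le D_n+1$, we have $Z_{j'}\le-T/50$ on $[T/2,3T/4]$, and $Z_{j'}(t)\le t-t_1-6$ on $[3T/4,t_1]$. Under these bounds, $D$ increases by at most $o(1)+64e^{-6}<1$. It follows that $D(t_1)\le D_n+1$.

On the possibly empty interval $[T-D_n+4\varepsilon,\,T-3\varepsilon]$, the inequality $D\ge D_n$ shows that $c-g_j$ has integral $O(1)$. The intervals not yet accounted for have total length $O(\varepsilon)$, which proves (12). ∎

By (10), the lemma applies with $b=0$ and $\varepsilon=\varepsilon_n$. Here $\varepsilon_n$ is constant in the quiet regime, and $\varepsilon_n=O(\lambda(T_n))$ in the noisy regime by (F1). We show next that the lead outgrows this error.

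*Lemma 3:* We have $\varepsilon_n/L_n\to0$ in the quiet regime, and almost surely in the noisy regime.

*Proof:* In the quiet regime, on $[T_n-1,T_n]$ the scores $Z_1$ and $Z_3$ are bounded above and $Z_{j'}$ is bounded below, uniformly in $n$. Each cycle then adds at least a fixed positive amount to $L$, so $L_n\to\infty$.

In the noisy regime, let $w_n=L_n/\lambda(T_n)$. Suppose first that $(w_n)$ is bounded. Choose $b_0>0$ with $b_0^2(\sigma_j^{-2}+\sigma_{j'}^{-2})\le1$, fix $k$, and let $R=18^{k+1}$. By (F1), there is a sequence $t\to\infty$ along which, uniformly in $s\in[0,R]$,

$$\frac{N_1(ts)}{\lambda(t)}\to0,\qquad\frac{N_j(ts)}{\lambda(t)},\ \frac{N_{j'}(ts)}{\lambda(t)}\to b_0\min(s,1).$$

Let $n$ be the first index with $T_n/2\ge t$, so that $T_{n+k}/2\le Rt$. By (10), formula (12) applies to the cycles $n,\dots,n+k-1$ with $b=b_0\lambda(t)$ and $\varepsilon=o(\lambda(t))$. Since $c\ge4$, we get $L_{n+k}+b\ge(5^k-o(1))b$. Therefore

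$$\limsup_n w_n\ge\frac{b_0(5^k-1)}{6\cdot18^{k/2}}.$$

As $5>\sqrt{18}$ and $k$ is arbitrary, this is a contradiction. So $(w_n)$ is unbounded.

Now note that $\lambda(T_{n+1})/\lambda(T_n)\to\varphi^3<4.3$. If $r_n\le1/6$, then (12) gives $L_{n+1}\ge5L_n-C\lambda(T_n)$ for some $C$. If $r_n>1/6$, then $L_{n+1}\ge T_n/6$. For large $n$ with $w_n\ge4C$, we conclude that

$$w_{n+1}\ge\min\{1.1\,w_n,\ T_n/(6\lambda(T_{n+1}))\}.$$

The second term tends to infinity, and hence so does $w_n$. ∎

Combining the two lemmas, we obtain the basic recursion

$$\frac{r_{n+1}}{r_n}=\frac{m_n+o(1)}{\varphi^6}\qquad\text{whenever }r_n\le\frac16,\tag{13}$$

where $m_n$ is the average of $1+c$ over $[(1-r_n)T_n,T_n]$. Since $L$ is nondecreasing, we also have $r_{n+1}\ge r_n/18$ for all large $n$.

### C. The Coin

We now work in the noisy regime. Fix a side of the coin, and let

$$V=\pm\big(\eta_{\mathsf A}W_{\mathsf A}-\max\{\eta_{\mathsf B}W_{\mathsf B},\,\eta_{\mathsf C}W_{\mathsf C}\}\big),$$

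with the plus sign for heads and the minus sign for tails. The *probability* of this side is $P(V(1)>0)$, which is $p$ or $1-p$.

Given $\delta>0$, we say that the coin *shows* this side on an interval if $V(t)\ge\delta\sqrt t$ throughout it. On late intervals of this kind, $h$ is uniformly close to 1 for heads and to 0 for tails. Let $I_n$ be the indicator that the coin shows the side on $[(1-\delta)T_n,T_n]$.

*Lemma 4:* Fix a side of probability $q$, and let $\theta>0$. There are $\delta\in(0,1/6)$ and $C$ such that, almost surely, for every $k$ there are infinitely many $n$ with the following two properties:

1. the coin shows this side on $[T_n/2,T_{n+k}]$;
2. $\sum_{i\in J}I_i\ge(q-\theta)|J|-C$ for every finite interval of indices $J$ that contains $n$.

*Proof:* We condition on the clock, so that the $T_n$ are deterministic. By Brownian scaling, all the $I_n$ have the same mean $q_\delta$. By continuity of paths, $q_\delta\to q$ as $\delta\to0$. Choose $\delta$ with $q_\delta>q-\theta/2$.

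For $i<l$, the Markov property and (F2) give

$$|\operatorname{Cov}(I_i,I_l)|\le\sqrt{\frac{T_i}{(1-\delta)T_l}}\le2^{(1+i-l)/2}.$$

The variance of a sum of consecutive indicators is thus at most a universal constant times its length. Apply Chebyshev's inequality to sums of length $1,4,9,\dots$, and interpolate between squares. This gives the strong law $\frac1n\sum_{i\le n}I_i\to q_\delta$. Applied to the sums that run forward and backward from $n$, it also gives a constant $C$ for which property 2 has probability at least $1/2$, for every $n$.

Let $E_n$ be the event in property 1. Since $T_{n+k}\le18^kT_n$ for large $n$, scaling bounds $P(E_n)$ below by some $c_k>0$. Let $E_n'$ be the event in property 2, restricted to intervals $J\subset[n/2,\infty)$.

Both events are increasing in the Gaussian process $\pm(W_{\mathsf A},-W_{\mathsf B},-W_{\mathsf C})$, whose covariances are nonnegative. Each is a decreasing limit of increasing events that involve finitely many times. Hence (F3) gives $P(E_n\cap E_n')\ge c_k/2$ for large $n$. The event that $E_n\cap E_n'$ occurs infinitely often therefore has positive probability. It belongs to the tail $\sigma$-field of the Wiener process, so it has probability one.

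Finally, let $J=[i,l]$ with $i<n/2$ and $l\ge n$. Then $|J|\ge l/2$, and the strong law gives $\sum_JI=q_\delta|J|+o(l)$. These intervals thus satisfy property 2 as well when $n$ is large. ∎

### D. The Average Signal

*Proposition 5:* Let $\bar S(t)=\frac1t\int_0^tS(X(s))\,ds$.

(a) In the quiet regime, $\liminf\bar S(t)\ge1/972$.

(b) In the noisy regime with $p<p_c$, $\limsup\bar S(t)\ge1/3$ almost surely.

(c) In the noisy regime with $p>p_c$, $\bar S(t)\to0$ almost surely.

*Proof:* **The quiet regime.** Suppose first that $Z$ is bounded. Let $s_i=2X_i-1$, so that $4a=1+s_1s_2+s_2s_3+s_3s_1$. Then

$$d\sum_{i=1}^3 2\log\cosh(Z_i/2)=(1-4a)\,dt+\sum_{i=1}^3s_i\,dN_i.$$

Hence the time average of $a$ tends to $1/4$, and (a) holds.

Otherwise, lemma 1 applies. If $\lim h\ge1/4$, the first multiplier in (3) has limit at least $18.75$. If $\lim h<1/4$, the second has limit at least $21.5$. For the pair concerned, (13) gives $r_{n+1}\ge1.04\,r_n$ whenever $n$ is large and $r_n\le1/6$. Since also $r_{n+1}\ge r_n/18$, we eventually have $r_n\ge1/108$. For $t\in[T_n/2,T_{n+1}/2]$, it follows that $L(t)/t\ge r_n/9\ge1/972$. This proves (a).

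**The noisy regime.** For each pair, the multiplier $1+c$ equals 5 on one side of the coin, which we call *low*. It equals some $M\in[27,65]$ on the other side, which we call *high*. Let $q$ be the probability of the high side, and set

$$\mu=q\log M+(1-q)\log5-6\log\varphi.$$

We claim that, almost surely, $r_n>1/6$ infinitely often if $\mu>0$, and $r_n\to0$ if $\mu<0$.

For the pair $\{4,5\}$ we always have $\mu<0$, since $p<1/2$ and $\sqrt{300}<\varphi^6$. For the pair $\{6,7\}$, $\mu$ has the sign of $p_c-p$. Moreover, $r_n\to0$ implies $L(t)=o(t)$, and $a\to0$ by lemma 1. The claim therefore yields (b) and (c). To prove it, put $\theta=|\mu|/8$ and note that $\log(M/5)<3$.

*The case $\mu>0$.* Suppose that $r_i\le1/6$ for all large $i$, and apply lemma 4 to the high side. By (13), if $i$ is large and $r_i\le\delta$, then

$$\log(r_{i+1}/r_i)\ge\xi_i:=\log(5/\varphi^6)+I_i\log(M/5)-\theta.$$

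For an index $n$ supplied by the lemma, we have $\sum_J\xi_i\ge\mu|J|/2-3C$ whenever $n\in J$. It follows that $r_i>\delta$ infinitely often, since otherwise $r_i$ would tend to infinity.

Take such an $n$ large, and let $l\le n$ be the last index with $r_l>\delta$. Then $l$ is also large, and $r_{l+1}\ge\delta/18$. Summing over $[l+1,n]$, if this interval is nonempty, gives $r_{n+1}\ge\delta e^{-3C}/18$.

During the next $k$ cycles, the coin shows the high side. Each of them multiplies $r_i$ by $M/\varphi^6+o(1)\ge3/2$. If $k$ is large in terms of $\delta$ and $C$, we get $r_{n+k+1}>1/6$, a contradiction.

*The case $\mu<0$.* Apply lemma 4 to the low side. If $i$ is large and $r_i\le\delta$, then

$$\log(r_{i+1}/r_i)\le\xi_i:=\log(M/\varphi^6)-I_i\log(M/5)+\theta.$$

Here $\xi_i\ge-2$. For a large index $n$ supplied by the lemma, we have $\sum_J\xi_i\le-|\mu||J|/2+3C$ whenever $n\in J$.

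For $n\le i\le n+k$, the gain is $4+o(1)$ on $[T_i/2,T_i]$, so (11) gives $r_{i+1}\le(r_i+2)/17$. Since $r_n\le32$, this yields $r_{n+3}<1/6$. By (13), each further cycle of the run divides $r_i$ by at least 3. There is thus a $k_0$, depending only on $\delta$, such that $r_i\le\delta$ for $n+k_0\le i\le n+k$.

Take $k\ge k_0$ with $|\mu|k/2>3C+2k_0$. Induction on $l\ge n+k$ then gives

$$\log\frac{r_{l+1}}\delta\le\sum_{i=n+k_0}^l\xi_i\le-\frac{|\mu|}2(l-n+1)+3C+2k_0<0.$$

In particular, $r_l\to0$. ∎

## V. The Breakdown of Equilibrium Learning

Our first game, $\mathfrak G_m$, consists of the core and one *observer*, player 8. She affects nobody, and her payoff is

$$v_8=1000\,S-1.\tag{14}$$

*Theorem 6:* In every Nash equilibrium of the nine-player game $\mathfrak G_m$, the observer plays strategy 1. From every interior initial state, the following hold.

(a) Under the noiseless dynamics, $X_8(t)\to1$ exponentially fast.

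(b) Under noisy dynamics with $p<p_c$, $\limsup X_8(t)=1$ almost surely.

(c) Under noisy dynamics with $p>p_c$, $X_8(t)\to0$ exponentially fast, almost surely.

In other words, *above the threshold, noise eliminates the strategy that both equilibrium analysis and noiseless learning select.*

*Proof:* In equilibrium, $x_3>1/2$ would force $x_1=0$, then $x_2=1$, and then $x_3=0$. The case $x_3<1/2$ is equally impossible. By symmetry, $x_1=x_2=x_3=1/2$. Hence $S\ge1/4$ and $v_8>0$.

For the dynamics, we have $Z_8(t)/t=1000\,\bar S(t)-1+o(1)$ almost surely. All three claims now follow from proposition 5. ∎

To obtain a unique and strict equilibrium, we let the observers act on the core. The game $\mathfrak G_m^*$ consists of the core, two observers 8 and 9, and a *switch*, player 10, with payoffs

$$v_8=1000\,S-1+4x_9,\qquad v_9=1000\,S-1+4x_8,\qquad v_{10}=4x_8x_9-3.\tag{15}$$

For $i=1,\dots,7$, the payoff $v_i$ is replaced by $(1-x_{10})v_i+x_{10}$. The coin's strategy $\mathsf B$ now pays $x_{10}$, so $\mathsf A$ and $\mathsf C$ are weakly dominated. Let $x^*$ be the profile in which the coin plays $\mathsf B$ and everybody else plays 1.

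*Theorem 7:* The profile $x^*$ is the only Nash equilibrium of the eleven-player game $\mathfrak G_m^*$, and it is strict. From every interior initial state, the following hold.

(a) Under the noiseless dynamics, $X(t)\to x^*$.

(b) Under noisy dynamics with $p<p_c$, $X(t)\to x^*$ almost surely.

(c) Under noisy dynamics with $p>p_c$, there is positive probability that $X_{10}(t)\to0$ and $\limsup h(t)=1$. For a fixed initial state of the core, this probability tends to one as $X_8(0),X_9(0),X_{10}(0)\to0$.

In other words, *above the threshold, an equilibrium strategy can die out while a weakly dominated one survives.*

*Proof:* **Equilibria.** If $x_{10}=0$ in an equilibrium, then $S\ge1/4$ as in theorem 6. So $x_8=x_9=1$ and $v_{10}>0$, a contradiction. Hence $x_{10}>0$, which requires $x_8,x_9\ge3/4$. Then $v_8,v_9>0$, so $x_8=x_9=x_{10}=1$. Against this, each core player's unique best reply is her strategy in $x^*$. All the best replies at $x^*$ are strict.

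**The noiseless dynamics.** Let $Q=\{Z_8\ge0,\ Z_9\ge0\}$. On $Q$ we have $v_8,v_9\ge1$, and outside $Q$ we have $v_{10}\le-1$.

If the orbit enters $Q$, then $Z_8,Z_9\to\infty$. It follows that $v_{10}\to1$, then that $X_{10}\to1$, and finally that $X\to x^*$.

If the orbit never enters $Q$, then $X_{10}$ decays exponentially, so the core is in the quiet regime. Proposition 5(a) then gives $Z_8,Z_9\to\infty$, a contradiction. This proves (a).

**A dichotomy under noise.** Let $P$ be the law of the noisy dynamics. Let $\tilde P$ be the law obtained when the core keeps its original payoffs, so that it ignores the switch. The following argument applies to both laws.

From any state in $Q$, there is a probability bounded away from zero that $Z_8$ and $Z_9$ both exceed 1 after unit time, and that their subsequent noise increments stay above $-1-s/2$ for every elapsed time $s$. In this case $Z_8,Z_9\to\infty$. By Lévy's zero–one law, almost surely one of two things happens:

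- $Z_8,Z_9\to\infty$, and hence $X_{10}\to1$;
- $Q$ is eventually never visited, and hence $X_{10}$ decays exponentially.

Up to null sets, the second alternative is the event $\Omega_0=\{\int_0^\infty X_{10}^2\,dt<\infty\}$. Under $P$, the first alternative implies $X\to x^*$.

The drifts under $P$ and $\tilde P$ differ by at most a constant times $X_{10}$, and the noise is constant and nondegenerate. Let $\tau_R=\inf\{t:\int_0^tX_{10}^2\,ds\ge R\}$. By Girsanov's theorem, the two laws are equivalent on the $\sigma$-field $\mathcal F_{\tau_R}$, with relative entropy at most $CR$, where $C$ does not depend on the initial state. Since $\Omega_0=\bigcup_R\{\tau_R=\infty\}$, we obtain

$$P(\Omega_0)=0\iff\tilde P(\Omega_0)=0.\tag{16}$$

Pinsker's inequality also gives

$$P(\Omega_0)\ge\tilde P(\tau_R=\infty)-\sqrt{CR}.\tag{17}$$

**Below the threshold.** Under $\tilde P$, the core is in the noisy regime, and $\min(Z_8,Z_9)/t\ge1000\,\bar S(t)-1-o(1)$. By proposition 5(b), $Q$ is visited at arbitrarily late times. So $\tilde P(\Omega_0)=0$, and (16) proves (b).

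**Above the threshold.** Write $\sigma_8W_8$ and $\sigma_9W_9$ for the noise terms of $Z_8$ and $Z_9$. By proposition 5(c), the variable

$$Y=\sup_{t\ge0}\Big[1000\,t\bar S(t)-\frac t2+\max\{\sigma_8W_8(t),\sigma_9W_9(t)\}\Big]$$

is finite $\tilde P$-almost surely. Its law does not depend on the initial scores of players 8, 9 and 10.

As long as $Z_8,Z_9\le-\log7$, both of their drifts are at most $1000\,S-1/2$. If both scores start below $-Y-\log7$, they therefore never reach $-\log7$, and $v_{10}\le-2$ at all times. Hence, for every $R>0$, $\tilde P(\tau_R=\infty)\to1$ as the three initial scores tend to $-\infty$. Since $R$ can be taken arbitrarily small, (17) shows that $P(\Omega_0)\to1$.

In particular, $P(\Omega_0)>0$ from some initial state. The event $\Omega_0$ is shift-invariant, and the laws of the scores at time 1 from any two initial states are equivalent. So $P(\Omega_0)>0$ from every initial state. Finally, on $\Omega_0$ the coin's scores are independent Brownian motions plus convergent terms, and thus $\limsup h=1$. ∎

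Two special cases are worth recording.

*Corollary 7.1:* The games $\mathfrak G_{30}$ and $\mathfrak G_{30}^*$ have integer payoffs. If all the noise coefficients are equal to some $\eta>0$, however small, the conclusions of theorems 6(c) and 7(c) hold.

*Proof:* In this case, $p=1/3$ and $p_c\approx0.287$. ∎

With equal coefficients, (1) coincides with the aggregate-shocks dynamics of [4] (see [2, eq. (3.9)]). The corollary thus applies to that model as well, in a case where the shocks do not alter any payoff difference.

*Corollary 7.2:* For every $\kappa>0$, there is an $m$ with the following property. Under noisy dynamics with $\eta_{\mathsf B}=\eta_{\mathsf C}$, play in $\mathfrak G_m^*$ converges to $x^*$ almost surely if $\eta_{\mathsf A}<\kappa\,\eta_{\mathsf B}$. It fails to do so with positive probability if $\eta_{\mathsf A}>\kappa\,\eta_{\mathsf B}$. The same threshold governs the almost sure extinction of the weakly dominated strategy $\mathsf A$.

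*Proof:* By (5), $p$ increases strictly from $1/4$ to $1/2$ as $\eta_{\mathsf A}/\eta_{\mathsf B}$ ranges over $(0,\infty)$. Choose $m$ so that $p_c$ is its value at $\kappa$, and apply theorem 7. ∎

For instance, $m=40$ gives $\kappa\approx1.74$. In this game, the equilibrium is learnt under uniform noise of any intensity, but doubling a single coefficient destroys almost sure convergence.

## VI. Conclusions and Future Work

These examples set two limits on the results of [1]. First, dominance solvability in [1, Cor. 3.1] cannot be weakened to the existence of a unique, strict equilibrium that attracts all noiseless interior orbits, even if the noise is uniform and arbitrarily faint. Second, for weakly dominated strategies, no criterion that depends on the game alone can characterize almost sure extinction under all positive noise coefficients. The noise in each score is sublinear in time, but it governs the choices of an indifferent player, and those choices enter the other players' payoffs at full strength.

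Several questions remain. We have not settled the critical case $p=p_c$. Our construction uses many players and exact payoff ties, and we do not know whether the same behavior occurs with two players or on an open set of games. Finally, our threshold depends only on ratios of noise coefficients. It would be interesting to know whether, in some game, almost sure convergence can be lost by multiplying all the (constant, positive) coefficients by a common factor.

## References

[1] P. Mertikopoulos and A. L. Moustakas, "Learning in the presence of noise," in *Proceedings of GameNets*, 2009.

[2] ——, "The emergence of rational behavior in the presence of stochastic perturbations," *Annals of Applied Probability*, vol. 20, no. 4, pp. 1359–1388, 2010.

[3] L. Samuelson and J. Zhang, "Evolutionary stability in asymmetric games," *Journal of Economic Theory*, vol. 57, pp. 363–391, 1992.

[4] D. Fudenberg and C. Harris, "Evolutionary dynamics with aggregate shocks," *Journal of Economic Theory*, vol. 57, pp. 420–441, 1992.

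[5] A. Cabrales, "Stochastic replicator dynamics," *International Economic Review*, vol. 41, no. 2, pp. 451–481, 2000.

[6] L. A. Imhof, "The long-run behavior of the stochastic replicator dynamics," *Annals of Applied Probability*, vol. 15, no. 1B, pp. 1019–1045, 2005.

[7] M. Bravo and P. Mertikopoulos, "On the robustness of learning in games with stochastically perturbed payoff observations," *Games and Economic Behavior*, vol. 103, pp. 41–66, 2017.

[8] P.-L. Cauvin, D. Legacci, and P. Mertikopoulos, "The impact of uncertainty on regularized learning in games," arXiv:2506.13286, 2025.

[9] Y. Viossat, "The replicator dynamics does not lead to correlated equilibria," *Games and Economic Behavior*, vol. 59, no. 2, pp. 397–407, 2007.

[10] D. Hirota, "When basin probabilities become noncomputable in replicator dynamics," arXiv:2612.02944, 2026.

[11] J. S. Jordan, "Three problems in learning mixed-strategy Nash equilibria," *Games and Economic Behavior*, vol. 5, no. 3, pp. 368–386, 1993.

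[12] A. Gaunersdorfer and J. Hofbauer, "Fictitious play, Shapley polygons, and the replicator equation," *Games and Economic Behavior*, vol. 11, pp. 279–303, 1995.

[13] R. C. Lewontin and D. Cohen, "On population growth in a randomly varying environment," *Proceedings of the National Academy of Sciences*, vol. 62, no. 4, pp. 1056–1060, 1969.

[14] M. Benaïm and C. Lobry, "Lotka–Volterra with randomly fluctuating environments or 'how switching between beneficial environments can make survival harder'," *Annals of Applied Probability*, vol. 26, no. 6, pp. 3754–3785, 2016.

[15] I. Karatzas and S. E. Shreve, *Brownian Motion and Stochastic Calculus*. Springer-Verlag, 1998.

[16] V. Strassen, "An invariance principle for the law of the iterated logarithm," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, vol. 3, pp. 211–226, 1964.

[17] S. Janson, *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

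[18] L. D. Pitt, "Positively correlated normal variables are associated," *Annals of Probability*, vol. 10, no. 2, pp. 496–499, 1982.
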